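\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\supp}{supp}
\newcommand{\dD}{d^{\mathcal{D}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}
\title{Loss of Coverage in Online Reinforcement Learning with Passive Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the KL-regularized linear program for reinforcement learning preserves the coverage of the optimal policy that passive memory supplies. It does not, and we find the exact exponent of the loss. For discount factor $\gamma$, let $k>1$ solve $(k-1)k^{-k/(k-1)}=1-\gamma$. Up to logarithms, the optimal policy meets a state-action pair whose mass has shrunk by a factor $e^{M}$ with probability at most $M^{-k}$. The bound does not depend on the number of states, and it is attained. As a consequence, when the memory is re-estimated from $n$ episodes in each round, the worst-case regret per round is $(\log n)^{-k+o(1)}$ on instances of size $\mathcal{O}(\log\log n)$. Accuracy $\epsilon$ thus takes $\exp(\epsilon^{-1/k+o(1)})$ episodes per round. Keeping the passive data in memory restores a polynomial rate.
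\end{abstract}

\section{Introduction}
Reinforcement learning (RL) algorithms such as relative entropy policy search (REPS) \cite{reps} and AlgaeDICE \cite{algae} maximize reward while keeping the state-action distribution close to that of stored data. Pattanaik and Varshney \cite{pv} build an online algorithm on this regularized linear program (LP). It starts from pre-collected data, called \emph{passive memory}, and estimates the distribution of each new policy from $n$ episodes. Its attraction is that the memory has to cover only the optimal policy. That assumption concerns the first round, however, and all later data come from the algorithm itself. We ask how much of the initial coverage survives, and how large $n$ must be for the optimal policy to stay in memory.

Population genetics suggests what can go wrong. A type that is missing from one sampled generation never returns, however fit it is \cite{ewens}. In a bandit problem the regularized LP can only increase the mass of the best action, so good initial coverage protects it. We show that in a Markov decision process (MDP) the LP itself can make an important optimal action exponentially rare.

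In offline RL, coverage of one good policy suffices for polynomial sample complexity \cite{rash}, also through regularized LPs \cite{zhan}, and fast rates are known when the Kullback--Leibler (KL) penalty is placed on the policy \cite{hao,liu}. The dataset is fixed in these works, so its coverage cannot deteriorate. For online learning with replay, the recent analysis in \cite{pgb} takes coverage along the iterates as an assumption.

The work closest to ours concerns REPS. With exact occupancy measures it is an instance of mirror descent \cite{zn,njg}, and its solution path eventually converges at a linear rate \cite{weed,mcm}. This theory controls coverage through the KL divergence from the optimal occupancy measure, which gives a tail bound with exponent $1$. Pacchiano et al.\ \cite{pacc} analyze one sample-based solve, assuming that the reference measure and the state distributions of all policies are bounded below, and leave the iterated method for future work. Softmax policy gradient is known to need exponentially many exact iterations on certain chains \cite{li}. In our examples the exact iteration is fast, and it is the batch size that must be exponential. The contributions of this paper are the following.
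\begin{itemize}
\item We bound the loss of coverage with an explicit exponent $k(\gamma)>1$ and no dependence on the size of the MDP (Thm.~\ref{thm:cov}), and show that the exponent is optimal (Thm.~\ref{thm:covlow}). It also governs maximum-entropy exploration (Cor.~\ref{cor:maxent}).
\item We show that with plug-in estimates the regret per round can remain $\Omega((\log n)^{-k})$ forever, even if the passive memory has constant coverage (Thm.~\ref{thm:low}).
\item We match this rate up to powers of $\log\log n$ when rarely seen pairs are purged (Thm.~\ref{thm:upp}).
\item We show that pooling every batch with the passive data gives regret per round $n^{-1/3+o(1)}$ (Thm.~\ref{thm:keep}).
\end{itemize}

Section~\ref{sec:bg} fixes the notation and the algorithm, Section~\ref{sec:an} states the results, and Section~\ref{sec:con} lists what remains open. The longer proofs are in the Appendix.

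\section{Background, Notation, and Algorithm}\label{sec:bg}
Standard facts about MDPs that we use can be found in \cite{put}.

\subsubsection{(Discounted) Markov Decision Process}
\begin{itemize}
\item MDP setting: There is a finite set $\mathcal{X}$ of state-action pairs $x=(s,a)$, with at least one action at each state. Rewards lie in $[0,1]$ and have mean $r(x)$. The transition kernel is $P$, the initial distribution is $\mu_0$, and the discount factor is $\gamma\in(0,1)$. We write $h=1/(1-\gamma)$ and $Py(x)=\sum_{s'}P(s'|x)y(s')$.
\item Occupancy measure: A \emph{run} of a stationary policy $\pi$ is a trajectory from $\mu_0$ that stops after each action with probability $1-\gamma$. Its law is $\mathbb{P}_\pi$. The occupancy measure $d^\pi$ is the law of its last pair, and $\nu^\pi_s$ is the same law for a run started at $s$. With $d(s)=\sum_ad(s,a)$, the occupancy measures are the nonnegative solutions of
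\[
d(s)=(1-\gamma)\mu_0(s)+\gamma\sum_xd(x)P(s|x).
\]
\item Value and regret: The value of $\pi$ is $V^\pi(\mu_0)=h\ip{d^\pi}{r}$. We fix a deterministic optimal policy $\pi^*$ with occupancy measure $d^*$, and $V^*$ is the optimal value function. The regret is $R_T=\sum_{t=1}^T(V^*(\mu_0)-V^{\pi_t}(\mu_0))$.
\item Passive memory: This is a probability distribution $\dD$ on $\mathcal{X}$. It has \emph{coverage} $C$ if $d^*\le C\dD$.
\item Conventions: $D(\cdot\Vert\cdot)$ is the KL divergence and $v^\pm=\max(\pm v,0)$. Unless stated otherwise, constants and $o(1)$ terms depend only on $\gamma$.
\end{itemize}

\subsubsection{Regularized LP formulation of RL}
For weights $W:\mathcal{X}\to[0,\infty)$, let $\LP(W)$ be the problem of maximizing $\ip{d}{\log(W/d)}$ over the occupancy measures supported in $\supp W$. Rescaling $W$ does not change the solution. The weights $W=\dD e^{\tau r}$, $\tau\ge0$, give
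\[
d^{(\tau)}=\argmax_d\ \tau\ip{d}{r}-D(d\Vert\dD),
\]
and $\tau=1$ is the program displayed in \cite{pv}. The following description of the solution is standard \cite{reps,zn}.

\begin{lemma}[Optimality conditions]\label{lem:foc}
If $\LP(W)$ is feasible, it has a unique solution $d$, whose support contains the support of every feasible point. There is a function $y$ on states such that
\begin{equation}\label{eq:foc}
y(s)=(1-\gamma)\log\frac{W(x)}{d(x)}+\gamma Py(x)\qquad\text{for all }x=(s,a)\in\supp d.
\end{equation}
Conversely, an occupancy measure that has the same support as $W$ and satisfies \eqref{eq:foc} is the solution.
\end{lemma}
\begin{IEEEproof}
The objective is strictly concave and has infinite slope where a coordinate vanishes. This gives uniqueness and maximal support. Equation \eqref{eq:foc} is the Lagrange condition for the flow constraints, with the constant term of the gradient absorbed into $y$.
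\end{IEEEproof}

Adding up instances of \eqref{eq:foc} shows that $t$ exact mirror descent steps of size $\eta$ from $\dD$ lead to $d^{(\eta t)}$. Averaging \eqref{eq:foc} shows that $\ip{d'}{\log(W/d)}=\ip{\mu_0}{y}$ for every feasible $d'$. Comparing $d'=d^*$ with $d'=d$ gives the familiar identity
\begin{equation}\label{eq:three}
\tau\ip{d^*-d^{(\tau)}}{r}+D(d^*\Vert d^{(\tau)})+D(d^{(\tau)}\Vert\dD)=D(d^*\Vert\dD)\le\log C.
\end{equation}

\subsubsection{Online algorithm}
The update with estimated densities is not written out in \cite{pv}. We let the estimate be the next reference measure, as in sample-based REPS. The parameters are a batch size $n$, an episode length $H\ge h\log n$, a step size $\eta>0$, and a purging threshold $\lambda\ge0$. The passive data are $n$ episodes of a behavior policy $\pi_0$, and $\dD=d^{\pi_0}$. Write $d_t=d^{\pi_t}$. Round $t=0,1,\dots$ has three steps.
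\begin{enumerate}
\item From $n$ independent episodes of $\pi_t$, form the plug-in estimate
\[
\hat d_t(x)=\frac{1-\gamma}{n}\sum_{i=1}^n\sum_{j=0}^{H-1}\gamma^j\mathbf{1}[x^i_j=x].
\]
Let $\hat P_t(\cdot|x)$ and $\hat r_t(x)$ be the empirical next-state distribution and mean reward at $x$, computed with the same weights.
\item Solve $\LP(\hat d_te^{\eta\hat r_t}\mathbf{1}[\hat d_t>\lambda])$ for the kernel $\hat P_t$, and call the solution $\tilde d$.
\item Set $\pi_{t+1}(a|s)=\tilde d(s,a)/\tilde d(s)$. Leave the policy unchanged where $\tilde d(s)=0$, or if the LP is infeasible.
\end{enumerate}
The choice $\lambda=0$ is the plain plug-in method. If the model is known, one may use $(P,r)$ in step 2. All our results hold for both versions.

\section{Online RL and Analysis}\label{sec:an}
We first study the exact LP and then the sampled algorithm. Both are governed by one exponent.

\begin{definition}[Coverage exponent]
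Let $k=k(\gamma)>1$ be the solution of
\begin{equation}\label{eq:k}
1-\gamma=\max_{0\le v\le1}(v-v^k)=(k-1)k^{-k/(k-1)}.
\end{equation}
Let $1/K$ be the maximizing $v$, and let $z=K^{-k}$.
\end{definition}
The maximum increases continuously from $0$ to $1$ with $k$, so $k$ is well defined. For example, $k(3/4)=2$, and $k-1\sim e(1-\gamma)$ as $\gamma\to1$. We will use that $K>1$, $1-\gamma+z=1/K$, $z<\gamma$ and $zK<1$.

\subsection{Coverage with Passive Memory}
Call a pair $x$ \emph{$M$-depleted} if $d^{(\tau)}(x)\le e^{-M}\dD(x)$. From \eqref{eq:three} and Markov's inequality, such pairs have $d^*$-mass of order at most $(1+\log C)/M$. The flow constraints force a faster decay.

\begin{theorem}[Coverage upper bound]\label{thm:cov}
There is a constant $c$ such that for every MDP, every passive memory with coverage $C$, every $\tau\ge0$ and every $M\ge3$,
\[
\mathbb{P}_{\pi^*}(\text{the run visits an $M$-depleted pair})\le c\left(\frac{\log(CM)}{M}\right)^{k}.
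\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cov}.
\end{IEEEproof}
The proof shows that the average future depletion along a run is essentially bounded by the current depletion. This upgrades a first moment to a $k$th moment, in the spirit of Gehring's lemma \cite{gehring}. The next example is extremal.

\begin{definition}[Ladder]
The ladder with parameters $L\ge1$ and $w\in(0,1/2]$ has states $o$, $s_0,\dots,s_L$ and $u_0,\dots,u_L$, with $\mu_0(s_0)=w$ and $\mu_0(o)=1-w$. Its pairs are as follows.
\begin{itemize}
\item At $s_i$ with $i<L$, the pair $a_i$ leads to $s_{i+1}$ with probability $z/\gamma$ and to $o$ otherwise. At $s_L$, the pair $a_L$ leads to $o$.
\item At $s_i$, the pair $b_i$ leads to $u_i$. The only pair at $u_i$ is a self-loop $f_i$.
\item At $o$ there are two self-loops, $g_+$ and $g_-$.
\end{itemize}
We call $a_i,b_i,f_i$ the pairs of rung $i$. Rewards are deterministic: $r(a_L)=1$, $r(g_-)=0$, and $r=1/2$ elsewhere.
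\end{definition}
The unique optimal policy plays every $a_i$ and $g_+$. Its run visits $a_L$ with probability $wz^L=wK^{-kL}$.

\begin{lemma}[Amplification along the ladder]\label{lem:ladder}
Let $W$ be positive weights with $\log W(a_L)\le c_0K^L$ and $|\log W(x)|\le c_0(i+1)$ for every pair $x\ne a_L$ of rung $i$. Let $d$ solve $\LP(W)$, and put
\[
y_o=\log\frac{W(g_+)+W(g_-)}{d(o)},\qquad\sigma=\Big(\log\frac1w-y_o\Big)^+.
\]
There is a constant $c_1$, depending only on $\gamma$ and $c_0$, such that
\begin{align}
\log(1/d(x))-y_o&\le K^L(\sigma+c_1)\quad\text{for every rung pair }x\ne a_L,\label{eq:lad1}\\
\big(\log(1/d(a_L))-y_o\big)^+&\ge hK^L(\sigma-c_1).\label{eq:lad2}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ladder}.
\end{IEEEproof}
The KL term pays a bonus for time spent in depleted pairs. The pair $b_i$ collects this bonus for the rest of the run, whereas $a_i$ often leads to the crowded state $o$. At the optimum, $a_i$ must therefore be $K$ times more depleted than $b_i$ on a logarithmic scale. This depletes the whole next rung, where the effect repeats.

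\begin{theorem}[Coverage lower bound]\label{thm:covlow}
There is a constant $c>0$ such that the following holds for all sufficiently large $C$ and all $M\ge2\log^2C$. There are a ladder with $\mathcal{O}(\log M)$ states and a behavior policy whose occupancy measure $\dD$ has coverage $C$, such that for every $\tau\in[2\log C,\,M/\log C]$,
\[
\mathbb{P}_{\pi^*}(\text{the run visits an $M$-depleted pair})\ge c\left(\frac{\log C}{M}\right)^k.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:covlow}.
\end{IEEEproof}

With uniform memory and $\tau=0$, the LP is the state-action version of maximum-entropy exploration \cite{hazan,jin}.

\begin{corollary}[Maximum-entropy exploration]\label{cor:maxent}
If the run of some policy visits $x$ with probability $p$, then the occupancy measure of maximum entropy gives $x$ mass at least $\exp(-\mathcal{O}(p^{-1/k}\log(2|\mathcal{X}|/p)))$. For arbitrarily small $p$, there are MDPs with $\mathcal{O}(\log(1/p))$ pairs in which this mass is $\exp(-\Omega(p^{-1/k}))$.
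\end{corollary}
\begin{IEEEproof}
Take $r=0$, so that all policies are optimal. Let $\pi^*$ be a deterministic policy that maximizes the probability of visiting $x$, and let $M=\log(\dD(x)/d^{(0)}(x))$. Thm.~\ref{thm:cov} with $C=|\mathcal{X}|$ gives $M<3$ or $M=\mathcal{O}(p^{-1/k}\log(|\mathcal{X}|M))$, which implies the first claim. For the second, use Lemma~\ref{lem:ladder} with $W\equiv1$. Since $d(o)\ge1/2$, we have $0\le y_o\le\log4$, so a small constant $w$ makes $\sigma\ge c_1+1$. Then $d(a_L)\le\exp(-K^L)$, while $p=wK^{-kL}$.
\end{IEEEproof}

The collapse is specific to the penalty on occupancy measures. Suppose instead that we penalize the discounted sum of $D(\pi(\cdot|s)\Vert\pi_0(\cdot|s))$, where $\pi_0(\pi^*(s)|s)\ge\kappa$ for all $s$. The regularized value function then differs from $\tau V^*$ by some $U$ with $h\log\kappa\le U\le0$. Each pair $x=(s,\pi^*(s))$ is thus played with probability at least $\kappa e^{\gamma PU(x)-U(s)}\ge\kappa^h$, for every $\tau$.

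\subsection{Regret Lower Bound}
An instance consists of an MDP and a behavior policy. We say it has \emph{size} $B$ if $|\mathcal{X}|\le B$ and all nonzero entries of $\mu_0$, $P$ and $\dD$ are at least $e^{-B}$. From now on $n$ is sufficiently large, $B\le(\log n)^{1/3}$ and $\eta\le\log n$. A model $(\hat P,\hat r)$ is \emph{$\epsilon$-accurate} at $x$ if $|\hat r(x)-r(x)|\le\epsilon$ and $e^{-\epsilon}P(\cdot|x)\le\hat P(\cdot|x)\le e^{\epsilon}P(\cdot|x)$. Two lemmas connect the algorithm with the exact LP.

\begin{lemma}[Plug-in estimates]\label{lem:plug}
With probability at least $1-1/n$, for all $t\le n$, $x$ and $s'$, the numbers $\hat d_t(x)$, $\hat d_t(x)\hat P_t(s'|x)$ and $\hat d_t(x)\hat r_t(x)$ are within
\[
\mathcal{O}\left(\sqrt{\frac{d_t(x)\log n}{n}}+\frac{\log n}{n}\right)
\]
of $d_t(x)$, $d_t(x)P(s'|x)$ and $d_t(x)r(x)$. On this event, if $d_t(x)\ge n^{2a-1}/2$ for a fixed $a>0$, then $|\log(\hat d_t(x)/d_t(x))|\le n^{-a+o(1)}$ and the model is $n^{-a+o(1)}$-accurate at $x$.
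\end{lemma}
\begin{IEEEproof}
Given the past, each number is an average of $n$ independent variables in $[0,1]$, with mean at most $d_t(x)$ and bias at most $\gamma^H\le1/n$. Apply Bernstein's inequality with failure probability $n^{-3}$, and take a union bound. For the last claim, note that impossible transitions are never observed and possible ones have probability at least $e^{-B}=n^{-o(1)}$.
\end{IEEEproof}

\begin{lemma}[One round]\label{lem:round}
Suppose the LP of round $t$ is feasible and its solution has support $X$. Suppose also that $\hat d_t\ge n^{-2}$ on $X$ and that the model is $\epsilon$-accurate on $X$, with $\epsilon\le1$. Then $d_{t+1}$ has support $X$ and solves $\LP(\hat d_te^{\eta r+\delta}\mathbf{1}_X)$ for the true kernel, for some function $\delta$ with $\Vert\delta\Vert_\infty\le\epsilon n^{o(1)}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:round}.
\end{IEEEproof}

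\begin{theorem}[Regret lower bound]\label{thm:low}
There is a constant $c>0$ with the following property. For every large $n$ and every $\lambda\in[0,n^{-1/2}]$, there is an instance of size $\mathcal{O}(\log\log n)$ and coverage $\mathcal{O}(1)$ such that, for each $\eta\in[n^{-c},c\log n]$, with probability at least $1-n^{-c}$,
\[
V^*(\mu_0)-V^{\pi_t}(\mu_0)\ge\frac{c}{(\log n)^k}\qquad\text{for all }t>t_0,
\]
where $t_0=\mathcal{O}(1+1/\eta)$. In particular, $R_T=\Omega(T/(\log n)^k)$ for all $T\ge2t_0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:low}.
\end{IEEEproof}
For this update and these step sizes, the theorem rules out regret of order $\sqrt T$, which is the order stated in \cite{pv} for the plug-in estimator. On the same instance, the exact iteration has regret $\mathcal{O}((1+\log T)/\eta)$ by \eqref{eq:three}.

\subsection{Regret Upper Bound}
Thm.~\ref{thm:cov} limits the value that can be lost each time pairs drop out of memory. This yields a bound with the same exponent.

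\begin{theorem}[Regret upper bound with re-estimated memory]\label{thm:upp}
Consider an instance of size $B\ge\log\log n$ with $\supp d^*\subseteq\supp\dD$, and let $\lambda=n^{-1/2}$. With probability at least $1-1/n$, for all $1\le t\le n^{1/5}$,
\[
V^*(\mu_0)-V^{\pi_t}(\mu_0)\le\frac{h(B+1)}{\eta t}+\mathcal{O}\left(\frac{B^{k+1}}{(\log n)^k}\right).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upp}.
\end{IEEEproof}
Take $\eta=1$, $\lambda=n^{-1/2}$ and $(\log n)^{k+1}\le T\le n^{1/5}$, and let $B$ be a large constant times $\log\log n$. By Thms.~\ref{thm:low} and~\ref{thm:upp}, the worst case of $R_T/T$ is $(\log n)^{-k}$ up to a factor $\mathcal{O}((\log\log n)^{k+1})$, and no smaller threshold improves the exponent. Equivalently, the batch size needed for accuracy $\epsilon$ is $\exp(\epsilon^{-1/k+o(1)})$. For $\gamma=3/4$ this is $\exp(\epsilon^{-1/2+o(1)})$.

The loss arises because the passive data are used only once. In the \emph{pooled} algorithm, $\lambda=0$, and step 1 uses the current batch with weight $1-\rho$ together with the passive batch with weight $\rho=n^{-1/3}$. This is the fixed-share idea of Herbster and Warmuth \cite{hw}, and the usual analysis applies once Lemma~\ref{lem:round} is available.

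\begin{theorem}[Regret upper bound with retained memory]\label{thm:keep}
On an instance of size $B$ with $\supp d^*\subseteq\supp\dD$, with probability at least $1-1/n$, the pooled algorithm satisfies
\[
R_T\le\frac{h}{\eta}\left(D(d^*\Vert\dD)+Tn^{-1/3+o(1)}\right)\qquad\text{for all }T\le n.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:keep}.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:con}
The regularized LP turns a bounded density ratio into one whose logarithm can have a power tail, and the worst tail exponent is $k(\gamma)$. Re-estimating the memory therefore requires batches of size exponential in $\epsilon^{-1/k}$, a cost that disappears when the passive data are kept. The coverage bound holds for all finite MDPs. The matching regret upper bound is proved only for small instances and with purging, and we do not know whether $\lambda=0$ attains it. Step sizes outside the range of Thm.~\ref{thm:low} and kernel estimates on continuous spaces also remain open.

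\begin{thebibliography}{99}
\bibitem{reps} J.~Peters, K.~M\"ulling, and Y.~Alt\"un, ``Relative entropy policy search,'' in \emph{Proc.\ AAAI}, 2010.
\bibitem{algae} O.~Nachum, B.~Dai, I.~Kostrikov, Y.~Chow, L.~Li, and D.~Schuurmans, ``AlgaeDICE: Policy gradient from arbitrary experience,'' arXiv:1912.02074, 2019.
\bibitem{pv} A.~Pattanaik and L.~R. Varshney, ``Online reinforcement learning with passive memory,'' arXiv preprint, Oct.\ 2024.
\bibitem{ewens} W.~J. Ewens, \emph{Mathematical Population Genetics}, 2nd ed. Springer, 2004.
\bibitem{rash} P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao, and S.~Russell, ``Bridging offline reinforcement learning and imitation learning: A tale of pessimism,'' in \emph{Proc.\ NeurIPS}, 2021.
\bibitem{zhan} W.~Zhan, B.~Huang, A.~Huang, N.~Jiang, and J.~D. Lee, ``Offline reinforcement learning with realizability and single-policy concentrability,'' in \emph{Proc.\ COLT}, 2022.
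\bibitem{hao} Y.~Hao, G.~Jiang, and S.~Qiu, ``Fast rates for offline Q-learning with KL regularization,'' arXiv:2610.18839, 2026.
\bibitem{liu} A.~Liu, ``Offline KL-regularized reinforcement learning with stochastic transitions,'' arXiv:2611.17603, 2026.
\bibitem{pgb} N.~Peng, G.~J. Gordon, and K.~Brantley, ``Policy as data: Replay-based policy dual averaging via advantage regression,'' arXiv:2610.04638, 2026.
\bibitem{zn} A.~Zimin and G.~Neu, ``Online learning in episodic Markovian decision processes by relative entropy policy search,'' in \emph{Proc.\ NeurIPS}, 2013.
\bibitem{njg} G.~Neu, A.~Jonsson, and V.~G\'omez, ``A unified view of entropy-regularized Markov decision processes,'' arXiv:1705.07798, 2017.
\bibitem{weed} J.~Weed, ``An explicit analysis of the entropic penalty in linear programming,'' in \emph{Proc.\ COLT}, 2018.
\bibitem{mcm} J.~M\"uller, S.~\c{C}ayc{\i}, and G.~Mont\'ufar, ``Fisher--Rao gradient flows of linear programs and state-action natural policy gradients,'' arXiv:2403.19448, 2024.
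\bibitem{pacc} A.~Pacchiano, J.~Lee, P.~Bartlett, and O.~Nachum, ``Near optimal policy optimization via REPS,'' arXiv:2103.09756, 2021.
\bibitem{li} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen, ``Softmax policy gradient methods can take exponential time to converge,'' \emph{Math.\ Program.}, vol.~201, 2023.
\bibitem{put} M.~L. Puterman, \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{gehring} F.~W. Gehring, ``The $L^p$-integrability of the partial derivatives of a quasiconformal mapping,'' \emph{Acta Math.}, vol.~130, 1973.
\bibitem{hazan} E.~Hazan, S.~Kakade, K.~Singh, and A.~Van Soest, ``Provably efficient maximum entropy exploration,'' in \emph{Proc.\ ICML}, 2019.
\bibitem{jin} C.~Jin, A.~Krishnamurthy, M.~Simchowitz, and T.~Yu, ``Reward-free exploration for reinforcement learning,'' in \emph{Proc.\ ICML}, 2020.
\bibitem{hw} M.~Herbster and M.~K. Warmuth, ``Tracking the best expert,'' \emph{Mach.\ Learn.}, vol.~32, 1998.
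\bibitem{at} V.~Anantharam and P.~Tsoucas, ``A proof of the Markov chain tree theorem,'' \emph{Statist.\ Probab.\ Lett.}, vol.~8, 1989.
\bibitem{oc} C.~A. O'Cinneide, ``Entrywise perturbation theory and error analysis for Markov chains,'' \emph{Numer.\ Math.}, vol.~65, 1993.
\end{thebibliography}

\appendix

\subsection{Proof of Thm.~\ref{thm:cov}}\label{app:cov}
\begin{IEEEproof}
Let $d=d^{(\tau)}$, let $\pi$ be its policy, and let $\ell=\log(\dD/d)$ on $\supp d$. This support contains $\supp d^*$ by Lemma~\ref{lem:foc}. We must bound the probability that a run of $\pi^*$ visits $\{\ell\ge M\}$.

\emph{Step 1: a maximal inequality.} For a stationary policy $\pi'$, a function $g\ge0$ and a number $a>0$,
\begin{equation}\label{eq:max}
\mathbb{P}_{\pi'}\big(\text{the run visits a state $s$ with }\ip{\nu_s^{\pi'}}{g}\ge a\big)\le\ip{d^{\pi'}}{g}/a.
\end{equation}
Indeed, given that the first such state is $s$, the last pair of the run has law $\nu^{\pi'}_s$.

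\emph{Step 2: the potential.} Let $\Delta(x)=V^*(s)-r(x)-\gamma PV^*(x)$. It is nonnegative and vanishes on $\supp d^*$. Subtracting $(1-\gamma)\tau V^*$ from the function in \eqref{eq:foc} gives a function $y$ with
\begin{equation}\label{eq:y}
y(s)=(1-\gamma)\big(\ell(x)-\tau\Delta(x)\big)+\gamma Py(x),\qquad x=(s,a)\in\supp d.
\end{equation}
Iterating \eqref{eq:y} under $\pi$ and using Jensen's inequality gives $y(s)\le\ip{\nu_s^\pi}{\ell}\le\log\ip{\nu_s^\pi}{\dD/d}$. By \eqref{eq:max}, a run of $\pi$ visits $\{y\ge a\}$ with probability at most $e^{-a}$. This bounds both the initial mass and the occupancy of that set. By the flow constraints,
\begin{equation}\label{eq:tail}
\mu_0(y\ge a)\le e^{-a},\qquad\gamma\sum_xd(x)P(y\ge a\,|\,x)\le e^{-a}.
\end{equation}

On the states visited by $\pi^*$, define $Y(s)=\ip{\nu_s^{\pi^*}}{\ell^+}$ and $N(s)=\ip{\nu_s^{\pi^*}}{\ell^-}$. Iterating \eqref{eq:y} under $\pi^*$ shows that $Y=y+N$. Moreover,
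\begin{equation}\label{eq:Y}
Y(s)=(1-\gamma)\ell^+(x)+\gamma PY(x),\qquad x=(s,\pi^*(s)).
\end{equation}

\emph{Step 3: exceptional events.} Let $u=\log C+(k+1)\log M\ge1$. In a run $s_0,x_0,s_1,x_1,\dots$ of $\pi^*$, each of the following counts as an \emph{exception}:
\begin{enumerate}
\item[(a)] the initial state has $y(s_0)\ge u$;
\item[(b)] the run enters a state with $N(s)\ge u$;
\item[(c)] the run makes a transition $x\to s'$ with $\ell^+(x)<M$ and $y(s')\ge\ell^+(x)+u+1$.
\end{enumerate}
By \eqref{eq:tail}, (a) has probability at most $e^{-u}$. Jensen's inequality gives $e^{N(s)}\le\ip{\nu_s^{\pi^*}}{1+d/\dD}$, and $\ip{d^*}{1+d/\dD}\le2C$. By \eqref{eq:max}, (b) has probability at most $2Ce^{-u}$.

For (c), the expected number of transitions $x\to s'$ in the run is $h\gamma d^*(x)P(s'|x)$. Fix an integer $i\in[0,M]$. A pair with $i\le\ell^+(x)<i+1$ satisfies $d^*(x)\le Ce^{i+1}d(x)$, and an exception from it requires $y(s')\ge i+1+u$. By \eqref{eq:tail}, the expected number of these exceptions is at most $hCe^{-u}$. Summing over $i$ and adding (a) and (b), we obtain
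\begin{equation}\label{eq:exc}
\mathbb{P}_{\pi^*}(\text{some exception occurs})\le5hCMe^{-u}=5hM^{-k}.
\end{equation}

\emph{Step 4: the $k$th moment.} Let $\Theta=(1-\gamma)M$. Define $\xi_j=\min(Y(s_j),\Theta)$, subject to two freezing rules. If the run ends or an exception occurs before $\xi$ has reached $\Theta$, then $\xi$ is $0$ from that time on; an exception on arrival at $s_j$ already sets $\xi_j=0$. Once $\xi$ equals $\Theta$, it stays there. Note that $\xi_0\le2u$.

By \eqref{eq:k}, every random variable $\xi$ with values in $[0,b]$ satisfies
\begin{equation}\label{eq:mom}
(\mathbb{E}\xi^k)^{1/k}\le b\,(\mathbb{E}\xi/b)^{1/k}\le(1-\gamma)b+\mathbb{E}\xi.
\end{equation}
Condition on a history up to $s_j$ in which $\xi$ is not frozen. Then $\xi_j=Y(s_j)<\Theta$, so $\ell^+(x_j)<M$ by \eqref{eq:Y}. Exceptions (b) and (c) set $\xi_{j+1}$ to zero, and hence $\xi_{j+1}\le\ell^+(x_j)+3u$. The conditional mean of $\xi_{j+1}$ is at most $\gamma PY(x_j)$. By \eqref{eq:mom} and \eqref{eq:Y}, its conditional $L^k$ norm is at most $\xi_j+3u$.

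The run reaches time $j$ with probability $\gamma^j$. Minkowski's inequality therefore gives
\[
\Vert\xi_{j+1}\Vert_k\le\Vert\xi_j\Vert_k+3u\gamma^{j/k},
\]
so $\sup_j\Vert\xi_j\Vert_k=\mathcal{O}(u)$. It follows that $\xi$ reaches $\Theta$ with probability $\mathcal{O}((u/M)^k)$.

If the run visits a pair $(s,a)$ with $\ell\ge M$, then $Y(s)\ge\Theta$ by \eqref{eq:Y}. In that case either an exception occurs or $\xi$ reaches $\Theta$. Adding \eqref{eq:exc} proves the theorem.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:ladder}}\label{app:ladder}
\begin{IEEEproof}
Constants in this proof may depend on $c_0$. Put
\[
\alpha_i=\log\frac1{d(a_i)}-y_o,\qquad\beta_i=\log\frac1{d(b_i)}-y_o,\qquad\alpha_{-1}=\log\frac1w-y_o.
\]
The flow $d(a_i)+d(b_i)$ equals $zd(a_{i-1})$ for $i\ge1$ and $(1-\gamma)w$ for $i=0$. Hence
\begin{equation}\label{eq:F}
\min(\alpha_i,\beta_i)=\alpha_{i-1}+\mathcal{O}(1),\qquad0\le i\le L.
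\end{equation}
Take $y$ from \eqref{eq:foc}. The equations for $g_\pm$ give $y(o)=y_o$. Since $d(f_i)=\gamma hd(b_i)$, the equations for $f_i$ and $b_i$ give $y(s_i)-y_o=\beta_i+\mathcal{O}(i+1)$. Let $e_i=i+1$ for $i<L$, and let $e_L=K^L$. The equations for the pairs $a_i$ now give
\begin{align}
\beta_i&=(1-\gamma)\alpha_i+z\beta_{i+1}+\mathcal{O}(e_i),\qquad i<L,\label{eq:R}\\
\beta_L&\le(1-\gamma)\alpha_L+\mathcal{O}(e_L).\label{eq:RL}
\end{align}
Define $E_{L+1}=0$ and $E_i=e_i+zE_{i+1}$. Because $zK<1$,
\begin{equation}\label{eq:E}
\sum_{i=0}^LK^{-i}E_i\le\frac1{1-zK}\sum_{j=0}^LK^{-j}e_j=\mathcal{O}(1).
\end{equation}

Let $c$ bound the implied constants in \eqref{eq:F}--\eqref{eq:RL}. We show by downward induction that for $0\le i\le L$,
\begin{equation}\label{eq:ind}
\beta_i\le\alpha_i^+/K+ce_i+2czE_{i+1},\qquad\beta_i\le\alpha_{i-1}^++2cE_i.
\end{equation}
For $i=L$, the first inequality follows from \eqref{eq:RL} and $1-\gamma\le1/K$. For $i<L$, it follows from \eqref{eq:R}, the second inequality for $i+1$, and $1-\gamma+z=1/K$. The first inequality implies $\beta_i\le\min(\alpha_i,\beta_i)^++ce_i+2czE_{i+1}$. With \eqref{eq:F} and $e_i\ge1$, this gives the second.

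Now fix $0\le i<L$. By \eqref{eq:F} and \eqref{eq:ind},
\[
\alpha_{i-1}\le\beta_i+\mathcal{O}(1)\le\alpha_i^+/K+\mathcal{O}(E_i).
\]
In the other direction, $\beta_{i+1}\ge\alpha_i-\mathcal{O}(1)$ by \eqref{eq:F}, so \eqref{eq:R} and \eqref{eq:ind} give
\[
\alpha_i/K\le\beta_i+\mathcal{O}(e_i)\le\alpha_{i-1}^++\mathcal{O}(E_i).
\]
Thus $\alpha_i^+=K\alpha_{i-1}^++\mathcal{O}(E_i)$. Since $\alpha_{-1}^+=\sigma$, \eqref{eq:E} yields
\[
\alpha_i^+=K^{i+1}(\sigma+\mathcal{O}(1)),\qquad-1\le i<L.
\]
By \eqref{eq:ind} and \eqref{eq:E}, we also have $\beta_i\le K^i(\sigma+\mathcal{O}(1))$ for $i\le L$. Together with $d(f_i)=\gamma hd(b_i)$, these bounds prove \eqref{eq:lad1}. Finally, \eqref{eq:RL} and \eqref{eq:F} give $\alpha_L^+\ge h\alpha_{L-1}^+-\mathcal{O}(K^L)$, which proves \eqref{eq:lad2}.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:covlow}}\label{app:covlow}
\begin{IEEEproof}
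Take $w=1/2$ and $G\ge1$. Let the behavior policy play $b_i$ with probability $2^{-i-2}$ and $g_+$ with probability $e^{-G}$. Then $\dD(a_i)\ge d^*(a_i)/2$ and $\dD(g_+)\ge e^{-G}/2$, so $\dD$ has coverage $2e^G$. On rung $i$ we have $|\log\dD|=\mathcal{O}(i+1)$, uniformly in $G$.

For later use we allow perturbed weights. Suppose that $G\le K^L$, $0\le\tau\le K^L$, and
\begin{equation}\label{eq:W}
W=\dD e^{\tau(r-1/2)+\delta},\qquad|\delta(x)|\le1\text{ for }x\ne a_L,\qquad\delta(a_L)\le K^L+1.
\end{equation}
Lemma~\ref{lem:ladder} applies with $c_0=\mathcal{O}(1)$. Since $d(o)\in[1/2,1]$, we have $y_o=\log(e^{-G}+e^{-\tau/2})+\mathcal{O}(1)$. Hence $\sigma\le G+\mathcal{O}(1)$ always, and $\sigma\ge G-\mathcal{O}(1)$ when $\tau\ge2G$. Also $d(g_\pm)=W(g_\pm)e^{-y_o}$. So there is a constant $c_2$, independent of $G$ and $L$, such that the solution $d$ of $\LP(W)$ satisfies
\begin{align}
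\log(1/d(x))&\le K^L(G+c_2)&&\text{for all }x\ne a_L,\label{eq:others}\\
\log(1/d(a_L))&\ge hK^L(G-c_2)&&\text{if }\tau\ge2G.\label{eq:target}
\end{align}

Now let $\delta=0$ and $G=\log(C/2)$, and let $L$ be the least integer with $K^L\ge2M/G$. Every $\tau$ in the stated range lies in $[2G,K^L]$. By \eqref{eq:target}, for large $C$,
\[
\log\frac{\dD(a_L)}{d^{(\tau)}(a_L)}\ge K^L(G-\mathcal{O}(1))\ge\frac{K^LG}{2}\ge M.
\]
Thus $a_L$ is $M$-depleted. The run of $\pi^*$ visits it with probability $K^{-kL}/2\ge(G/(2KM))^k/2$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
\begin{IEEEproof}
Lemma~\ref{lem:foc} for the estimated model gives a function $y$ with
\begin{equation}\label{eq:hat}
y(s)=(1-\gamma)\Big(\eta\hat r_t(x)+\log\frac{\hat d_t(x)}{\tilde d(x)}\Big)+\gamma\hat P_ty(x),\qquad x\in X.
\end{equation}
We first bound $y$ on the states of $X$. The bracket is at least $-2\log n$, so $y'=y+2\log n$ satisfies $y'(s)\ge\gamma\hat P_ty'(x)$. In particular, $y'\ge0$. Averaging \eqref{eq:hat} over $\tilde d$ and using Jensen's inequality gives $\ip{\mu_0}{y}\le\eta\le\log n$. Therefore $y'\le3e^B\log n$ on $\supp\mu_0$. Along any possible transition from a pair in $X$, the value of $y'$ grows by a factor of at most $e^{B+1}/\gamma$. Every state of $X$ is reached in at most $B$ such transitions, so
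\[
\Vert y\Vert_\infty\le e^{\mathcal{O}(B^2)}\log n=n^{o(1)}.
\]

Next we compare $\tilde d$ with $d_{t+1}$. Their state marginals are the stationary distributions of two chains that restart from $\mu_0$ with probability $1-\gamma$ and otherwise follow $\pi_{t+1}$, under $\hat P_t$ and $P$ respectively. Both chains are irreducible on the states of $X$, and their entries agree within a factor $e^{\epsilon}$. The Markov chain tree theorem \cite{at} states that the stationary mass of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the transition probabilities on the tree. Hence $\supp d_{t+1}=X$ and $|\log(d_{t+1}/\tilde d)|\le2B\epsilon$ on $X$; compare \cite{oc}.

Replacing $(\hat r_t,\hat P_t,\tilde d)$ by $(r,P,d_{t+1})$ thus changes the right side of \eqref{eq:hat} by at most $\epsilon n^{o(1)}$. Absorb the change into $\delta$ and apply the converse part of Lemma~\ref{lem:foc}.
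\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:low}}\label{app:low}
\begin{IEEEproof}
Let $\bar\lambda=\max(\lambda,1/n)$ and $\Lambda=\log(1/\bar\lambda)\in[\frac12\log n,\log n]$. Use the instance of Appendix~\ref{app:covlow}. With $G_0=\max(1,4c_2/\gamma)$, choose $G\in[G_0,KG_0]$ and an integer $L$ such that
\[
K^LG=(1-\gamma/2)\Lambda.
\]
Then $K^L$ is of order $\log n$, the size is $\mathcal{O}(\log\log n)$, the coverage is $\mathcal{O}(1)$, and $c_2K^L\le\gamma\Lambda/4$. Let $t_0=\lceil2G/\eta\rceil$. If $c$ is small enough, then $t_0\le n^{\gamma/10}$ and $2G\le\eta t_0\le K^L$.

The estimate at $a_L$ need not be accurate, so we control it separately. Let
\[
Z_t=\prod_{j<t}\frac{\hat d_j(a_L)}{d_j(a_L)},
\]
with $0/0=0$. This is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality, $\sup_t\log Z_t\le K^L$ except with probability $\exp(-K^L)=n^{-\Omega(1)}$. We work on this event and on the event of Lemma~\ref{lem:plug}.

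We claim that for each $t\le t_0$, either $\pi_t$ gives $a_L$ probability zero, or $d_t$ solves $\LP(W)$ for weights of the form \eqref{eq:W} with $\tau=\eta t$ and
\[
\big|\delta(x)-\mathbf{1}[x=a_L]\log Z_t\big|\le tn^{-\gamma/9}\qquad\text{for all }x.
\]
This holds for $t=0$. The first alternative persists, because a pair that is not played is not observed.

Suppose the second alternative holds at $t$. By \eqref{eq:others}, every $x\ne a_L$ has
\[
d_t(x)\ge\bar\lambda^{1-\gamma/4}\ge\max\big(n^{\gamma/4-1},\,n^{\gamma/8}\lambda\big).
\]
By Lemma~\ref{lem:plug}, all these pairs pass the threshold, and their density and model estimates have error $n^{-\gamma/8+o(1)}$. There are two cases.
\begin{itemize}
\item If $\hat d_t(a_L)\le\lambda$, the LP solution is positive on exactly the pairs other than $a_L$. In particular it is positive on $b_L$, so $\pi_{t+1}$ gives $a_L$ probability zero.
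\item If $\hat d_t(a_L)>\lambda$, then $\hat d_t(a_L)\ge(1-\gamma)\gamma^L/n=n^{-1-o(1)}$, because $a_L$ can occur only at step $L$. The model is exact at $a_L$, whose outcome is deterministic. Lemma~\ref{lem:round} applies with $X=\mathcal{X}$. Adding the resulting equation \eqref{eq:foc} to the one for $d_t$ multiplies $W$ by $e^{\eta(r-1/2)}\hat d_t/d_t$, up to rescaling and a factor $\exp(\pm n^{-\gamma/8+o(1)})$. For $t<t_0$, this gives the second alternative at $t+1$.
\end{itemize}
The claim follows.

If the second alternative still holds at $t_0$, then \eqref{eq:target} gives
\[
\log\frac1{d_{t_0}(a_L)}\ge\frac{1-3\gamma/4}{1-\gamma}\Lambda\ge(1+\gamma/4)\Lambda.
\]
As seen above, $\hat d_{t_0}(a_L)>\lambda$ implies $\hat d_{t_0}(a_L)\ge\bar\lambda n^{-o(1)}$. By Markov's inequality, the probability that this occurs together with $d_{t_0}(a_L)\le\bar\lambda^{1+\gamma/4}$ is at most $n^{-\gamma/8+o(1)}$. Otherwise the first case applies in round $t_0$.

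So with probability $1-n^{-\Omega(1)}$, no policy $\pi_t$ with $t>t_0$ plays $a_L$. Such a policy has value at most $h/2$, whereas $V^*(\mu_0)=h/2+K^{-kL}/4$. The difference is $\Omega((\log n)^{-k})$.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:upp}}\label{app:upp}
\begin{IEEEproof}
Work on the event of Lemma~\ref{lem:plug}, and let $X_t=\supp d_t$. Pairs that pass the threshold in round $t$ have $d_t\ge\lambda/2$, so their estimates have error $n^{-1/4+o(1)}$. In particular, $\hat P_t$ and $P$ have the same support at these pairs. All other pairs have $d_t\le2\lambda$.

\emph{Step 1: only rare pairs are removed.} Starting from $X_t$, remove the pairs that fail the threshold. Then repeatedly remove all pairs that can lead to a state with no pair left. If the pairs removed so far have $d_t$-mass at most $v$ each, a state with no pair left has mass at most $Bv$, and a pair leading to it has mass at most $Be^Bv/\gamma$. There are at most $B$ stages, so every removed pair satisfies
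\begin{equation}\label{eq:rare}
d_t(x)\le2\lambda(Be^B/\gamma)^B=n^{-1/2+o(1)}.
\end{equation}
Each state in $\supp\mu_0$ has mass at least $(1-\gamma)e^{-B}$ and therefore keeps a pair. Hence the LP is feasible. By Lemmas~\ref{lem:foc} and~\ref{lem:round}, $X_{t+1}$ consists of the remaining pairs that can be reached from $\mu_0$ through remaining pairs. Consequently, if a run within $X_t$ uses a pair outside $X_{t+1}$, the first such pair is a removed one.

\emph{Step 2: the iterates solve an exact LP.} Apply Lemma~\ref{lem:round} in rounds $0,\dots,t-1$ and add the equations \eqref{eq:foc} on $X_t$. The accumulated error is at most $tn^{-1/4+o(1)}=o(1)$. Thus $d_t$ solves $\LP(m_te^{\eta tr})$, where $m_t$ is a probability distribution proportional to $\dD e^{o(1)}\mathbf{1}_{X_t}$. In particular, $m_t\ge e^{-B-1}$ on $X_t$.

Let $J_t$ be the optimal value of the MDP restricted to $X_t$, and let $\pi_t^*$ be a deterministic optimal policy of that MDP. The memory $m_t$ has coverage $e^{B+1}$ for this policy. By \eqref{eq:three},
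\begin{equation}\label{eq:opt}
J_t-V^{\pi_t}(\mu_0)\le\frac{h(B+1)}{\eta t}.
\end{equation}

\emph{Step 3: each removal costs little.} Apply Thm.~\ref{thm:cov} to the restricted MDP with memory $m_t$, $\tau=\eta t$ and $M=\frac13\log n$. By \eqref{eq:rare}, all removed pairs are $M$-depleted. The run of $\pi^*_t$ therefore leaves $X_{t+1}$ with probability $\mathcal{O}((B/\log n)^k)$.

At the states of $X_{t+1}$, replace each action of $\pi_t^*$ that lies outside $X_{t+1}$ by one inside it. The runs of the two policies can be coupled to agree until the first replacement, and the value is $h$ times the expected reward of the last pair. Hence
\[
J_t-J_{t+1}=\mathcal{O}\big((B/\log n)^k\big).
\]
The sets $X_t$ decrease, so they change at most $B$ times. Since $J_0=V^*(\mu_0)$, we obtain $V^*(\mu_0)-J_t=\mathcal{O}(B^{k+1}/(\log n)^k)$. Adding \eqref{eq:opt} completes the proof.
\end{IEEEproof}

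\subsection{Proof of Thm.~\ref{thm:keep}}\label{app:keep}
\begin{IEEEproof}
Work on the event of Lemma~\ref{lem:plug}, applied to the individual batches. Let $m_t=(1-\rho)d_t+\rho\dD$. By concavity of the square root, the pooled estimates obey the bounds of that lemma with $m_t$ in place of $d_t$. On $\supp\dD$ we have $m_t\ge\rho e^{-B}$, so the pooled density and model have error $n^{-1/3+o(1)}$ there.

By induction and Lemma~\ref{lem:round}, applied to the pooled estimates, $d_{t+1}$ has the same support as $\dD$ and solves $\LP(m_te^{\eta r+\delta_t})$ with $\Vert\delta_t\Vert_\infty\le n^{-1/3+o(1)}$. Averaging \eqref{eq:foc} over $d^*$ and over $d_{t+1}$ gives
\begin{align*}
\eta\ip{d^*-d_{t+1}}{r}&\le\ip{d^*}{\log(d_{t+1}/m_t)}-D(d_{t+1}\Vert m_t)+2\Vert\delta_t\Vert_\infty\\
&\le\ip{d^*}{\log(d_{t+1}/d_t)}+\log\frac1{1-\rho}+2\Vert\delta_t\Vert_\infty.
\end{align*}
Summed over $0\le t<T$, the first terms telescope to $D(d^*\Vert\dD)-D(d^*\Vert d_T)\le D(d^*\Vert\dD)$. The remaining terms total $Tn^{-1/3+o(1)}$. Multiplying by $h/\eta$ gives the result.
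\end{IEEEproof}

\end{document}
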